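# How Long a Trajectory Does the Entropy Rate Need? The Minimax Rate at Every Relaxation Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The entropy rate of a Markov chain is the smallest log-loss that a predictor can attain on it, and we study how accurately one trajectory of length $n$ determines it. Han et al. (2018) showed that order $S^2/\ln S$ observations are necessary and sufficient for reversible chains on $S$ states with relaxation time between $1+\Omega(\ln^2S/\sqrt S)$ and $O(S/\ln^3S)$. They left faster and slower chains open. We settle both ranges. For $S\ge3$ and maximal correlation at most $\lambda$ between consecutive states, the minimax root-mean-square error has order
$$\frac{S}{n\ln S}+\min\Big\{S\lambda^2,\frac{S^2}{n\ln S}\Big\}+\frac{\ln S}{\sqrt{(1-\lambda)n}},$$
when both quantities are capped at one. This holds with or without reversibility. At fixed accuracy, the sample complexity jumps from $S/\ln S$ to $S^2/\ln S$ at $\lambda\asymp S^{-1/2}$ and stays there until the relaxation time reaches $S^2/\ln^3S$. The logarithmic saving also extends to sparse chains: with $M$ possible transitions and mixing time at most $M^{1-\delta}$, order $M/\ln M$ observations suffice. For such a binary source of order $k$ this is $O(2^k/k)$, a vanishing fraction of the number of contexts.

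**Keywords:** entropy rate, Markov chains, minimax estimation, moment matching

## 1 Introduction

Sequence models are trained and compared by log-loss, and the entropy rate of the source is the floor of that loss. Estimating the floor, a problem that goes back to Shannon (1951), shows how much room for improvement a model has. For independent symbols it is easier than learning the source. The entropy of a distribution on $S$ symbols can be estimated from order $S/\ln S$ samples (Valiant and Valiant, 2011; Jiao et al., 2015; Wu and Yang, 2016).

Han et al. (2018) carried this saving over to stationary reversible Markov chains, which have order $S^2$ parameters, and applied their estimator to English text. They proved that the sample complexity is $\Theta(S^2/\ln S)$ when the bound $t_{\rm rel}$ on the relaxation time satisfies
$$1+\Omega(\ln^2S/\sqrt S)\ \le\ t_{\rm rel}\ \le\ O(S/\ln^3S).$$
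Two ranges were left open. For faster chains, the answer was known only to lie between $S/\ln S$ and $S^2/\ln S$. For slower chains, their lower bound had no matching upper bound. Their estimator also treats each row of the transition matrix separately, so it saves nothing in order when the rows are short, as they are for a binary source with long memory.

> *How does the cost of estimating the entropy rate vary with the strength of the dependence, and when is it smaller than the number of parameters of the chain?*

We determine the minimax error up to absolute constants for every trajectory length, every $S\ge3$ and every relaxation time (Theorem 2). The lower bounds use reversible chains, and the upper bounds do not assume reversibility. Table 1 lists the resulting sample complexities.

**Table 1: Trajectory length needed for a fixed small accuracy.** The earlier bounds are those of Han et al. (2018) for reversible chains. Constants may depend on the accuracy and on $\delta$.

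| Class | Earlier bounds | This paper | Source |
|---|---|---|---|
| $0<t_{\rm rel}-1\le c/\sqrt S$ | $\Omega(S/\ln S)$, $O(S^2/\ln S)$ | $\Theta(S/\ln S)$ | Cor. 3(a) |
| $C/\sqrt S\le t_{\rm rel}-1\ll\ln^2S/\sqrt S$ | $\Omega(S/\ln S)$, $O(S^2/\ln S)$ | $\Theta(S^2/\ln S)$ | Cor. 3(b) |
| $\ln^2S/\sqrt S\lesssim t_{\rm rel}-1\lesssim S/\ln^3S$ | $\Theta(S^2/\ln S)$ | $\Theta(S^2/\ln S)$ | Cor. 3(b) |
| $S/\ln^3S\ll t_{\rm rel}\le S^2/\ln^3S$ | $\Omega(S^2/\ln S)$ | $\Theta(S^2/\ln S)$ | Cor. 3(b) |
| $t_{\rm rel}\ge S^2/\ln^3S$ | $\Omega(S^2/\ln S)$ | $\Theta(t_{\rm rel}\ln^2S)$ | Cor. 3(b) |
| $M$ transitions, mixing time $\le M^{1-\delta}$ | not treated | $\Theta(M/\ln M)$ | Cor. 5 |

The rate separates two tasks. One is to estimate the entropy of the rows that the trajectory actually used, which requires no mixing. The other is to pass from the visited states to the stationary distribution, which is a single ergodic average. Mixing enters only the second task, so its cost is additive. At the fast end, consecutive states share at most $S\lambda^2$ nats of information. An estimator can ignore this information, and we show that recovering even a constant fraction more of it costs as much as it does in a general chain.

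The paper makes three contributions. First, we give an estimator of the entropy along the observed path whose guarantee holds for every chain and every start (Theorem 1). Second, we construct moment-matching priors with bounded fourth moment, which locate the jump between the independent and the Markov rates without logarithmic loss (Theorem 2). Third, we obtain a saving that is logarithmic in the total number of transitions, even when every row has only two entries (Theorem 4).

### 1.1 Related work

**Entropy from independent samples.** Valiant and Valiant (2011) found the order $S/\ln S$, and Jiao et al. (2015) and Wu and Yang (2016) found the minimax rate. Our bias correction is a variant of the smoothed estimator of Good and Toulmin (1956) analysed by Orlitsky et al. (2016). Hao et al. (2018) used such extrapolation for general additive properties. Lower bounds by moment matching go back to Lepski et al. (1999) and Cai and Low (2011).

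**Entropy rates of Markov chains.** Ciuperca and Girardin (2007) study the asymptotics of the plug-in estimator, and Kamath and Verdú (2016) give finite-sample bounds for reversible chains. The closest work is Han et al. (2018). Our main lower bound follows their scheme of random symmetric edge weights and reduction to Poisson counts. The priors that we use in this scheme are new.

**Sources with long memory.** Recurrence times and match lengths give consistent estimators for broad classes of stationary sources (Ornstein and Weiss, 1993; Kontoyiannis et al., 1998). One term of our sparse estimator is a harmonic number of a waiting time, a device from Coron's (1999) version of Maurer's (1992) test. Recently, Santana and Ferreira (2026) proved concentration bounds for plug-in estimators under unbounded memory, and Skorski (2026) studied the learning of finite-memory binary sources. We know of no earlier $o(2^k)$ guarantee for the Shannon entropy rate of binary sources of order $k$ under a mixing assumption alone.

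**Inference without mixing.** Cherapanamjeri and Bartlett (2019) removed hitting times from the identity test of Daskalakis et al. (2018), and Han et al. (2021) showed that prediction needs no spectral gap. Theorem 1 is a statement of this kind for entropy.

## 2 Model and preliminaries

We observe $X_0,\dots,X_n$ from a Markov chain with an unknown transition matrix $P$ on a finite set. Logarithms are natural unless marked, and $0\ln0=0$. The letters $c,C$ denote positive absolute constants that may change between lines, and $\lesssim$ and $\asymp$ hide such constants. We write $\|\cdot\|_2$ for the $L^2$ norm of a random variable and $\|\cdot\|$ for the spectral norm of a matrix.

**Definition 1 (Path entropy and entropy rate).** Let $h(x)=-\sum_yP(x,y)\ln P(x,y)$. The path entropy is
$$\bar H_n=\frac1n\sum_{t<n}h(X_t).$$
If the chain is stationary with marginal $\pi$, its entropy rate is $H=\sum_x\pi(x)h(x)$.

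In a stationary chain we discard the states with $\pi(x)=0$.

**Definition 2 (Dependence and mixing).** The maximal correlation $\lambda(P)$ is the norm of $P$ on the mean-zero functions of $L^2(\pi)$. The relaxation time is $1/(1-\lambda(P))$. The mixing time is the least $t\ge1$ with $\max_x\mathrm{TV}(P^t(x,\cdot),\pi)\le1/4$.

For a reversible chain, $\lambda(P)$ is the second largest modulus of an eigenvalue, so this is the usual relaxation time. The chains with $\lambda(P)=0$ are the i.i.d. sources.

**Definition 3 (Minimax error).** Let
$$R(n,S,\lambda)=\inf_{\hat H}\sup\|\hat H-H\|_2,$$
where the supremum is over stationary chains on $\{1,\dots,S\}$ with $\lambda(P)\le\lambda$. Restricting the supremum to reversible chains gives $R_{\rm rev}(n,S,\lambda)$. Estimators may be randomised.

We use the known rate for the minimax error $R_{\rm iid}(n,S)$ from $n$ independent samples.

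**Theorem 0 (Wu and Yang, 2016, Theorem 1; see also Jiao et al., 2015).** *For $S\ge2$ and $n\ge1$,*
$$\min\{1,R_{\rm iid}(n,S)\}\asymp\min\Big\{1,\ \frac S{n\ln S}+\frac{\ln S}{\sqrt n}\Big\}.$$

This form combines their rate for $n\gtrsim S/\ln S$ with their constant lower bound for smaller $n$.

## 3 Main results

### 3.1 Arbitrary chains

Let $N_{xy}$ count the observed transitions from $x$ to $y$, and let $N_x=\sum_yN_{xy}$. Our first estimator is
$$\hat H=\frac1n\Big[\sum_xN_x\ln N_x-\sum_{x,y}\varphi(N_{xy})\Big].\tag{1}$$
Here $\varphi$ is the explicit correction of $j\ln j$ defined in (2) below, with parameter $K=1+\frac18\ln S$.

**Theorem 1 (Path entropy without mixing).** *For every transition matrix on $S\ge2$ states, every initial distribution and every $n\ge1$,*
$$\|\hat H-\bar H_n\|_2\lesssim\frac{S^2}{n\ln S}+\frac{\ln S}{\sqrt n}.$$

The chain may be periodic, reducible or far from stationarity. The bound has the order that Theorem 0 gives for $n$ independent samples on $S^2$ symbols.

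### 3.2 Every relaxation time

**Theorem 2 (Minimax rate).** *For $S\ge3$, $n\ge1$ and $\lambda\in[0,1)$, put*
$$\psi=\frac S{n\ln S}+\min\Big\{S\lambda^2,\frac{S^2}{n\ln S}\Big\}+\frac{\ln S}{\sqrt{(1-\lambda)n}}.$$
*Then*
$$\min\{1,R_{\rm rev}(n,S,\lambda)\}\asymp\min\{1,R(n,S,\lambda)\}\asymp\min\{1,\psi\}.$$

**Corollary 3 (Sample complexity).** *Let $S\ge3$ and $0<\varepsilon\le c$. Let $n^*$ be the least $n$ with $R\le\varepsilon$, or the least $n$ with $R_{\rm rev}\le\varepsilon$.*

*(a) If $S\lambda^2\le c\varepsilon$, then $n^*\asymp\dfrac S{\varepsilon\ln S}+\dfrac{\ln^2S}{\varepsilon^2}$.*

*(b) If $S\lambda^2\ge C\varepsilon$, then $n^*\asymp\dfrac{S^2}{\varepsilon\ln S}+\dfrac{\ln^2S}{(1-\lambda)\varepsilon^2}$.*

The passage from (a) to (b) takes place within a constant factor of $\lambda$, and it multiplies the first term by $S$. At fixed accuracy the order $S^2/\ln S$ then persists up to relaxation time $S^2/\ln^3S$. This is larger by a factor $S$ than the range known before, and (b) shows that it cannot be extended.

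### 3.3 Sparse chains and long memory

**Theorem 4 (Sparse chains).** *Let $n\ge2$ and $\tau\ge1$ be integers with $m:=n/(8\tau\lceil2\log_2n\rceil)\ge2$. There is an estimator $\hat H_\tau$, computed from the trajectory and $\tau$ alone, such that every stationary chain with mixing time at most $\tau$ and at most $M$ transitions of positive probability satisfies*
$$\|\hat H_\tau-H\|_2\lesssim\frac M{n\ln m}+\frac{\ln n}{m^{1/4}}.$$

**Corollary 5 (Fewer observations than parameters).** *Fix $\delta\in(0,1)$ and $0<\varepsilon\le c$, and let $M$ be large enough. Over stationary chains with at most $M$ transitions and mixing time at most $M^{1-\delta}$, the trajectory length needed for error $\varepsilon$ lies between $cM/(\varepsilon\ln M)$ and $CM/(\delta\varepsilon\ln M)$.*

A source of order $k$ on $A$ letters is a chain on $k$-tuples with the same entropy rate and $M\le A^{k+1}$. Under the mixing condition, $O(A^{k+1}/(\delta\varepsilon k\ln A))$ letters therefore suffice.

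The condition allows mixing times that are exponential in $k$. For example, a binary source whose conditional probabilities lie in $[0.3,0.7]$ has $P^k(x,y)\ge0.6^k\,2^{-k}$. Its mixing time is at most $k\lceil2\cdot0.6^{-k}\rceil$, which is below $2^{3k/4}$ for large $k$. The lower bound in Corollary 5 is for the class defined by $M$, and we do not claim it for binary sources.

## 4 Technical overview

### 4.1 Removing the mixing assumption

**Linear part and remainder.** The estimator (1) is the average log-loss of the true chain minus one remainder per row. The log-loss differs from $\bar H_n$ by a martingale average, which contributes $\ln S/\sqrt n$ however the visits are distributed over the rows.

**Random row sizes.** At a fixed sample size, the remainder of a row is $O(S/\ln S)$ plus fluctuations of order $S^{5/8}$, up to logarithms. This leaves enough room to take a maximum over all sample sizes. The visit counts therefore need not concentrate.

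### 4.2 The jump at weak dependence

**Ignoring the dependence.** The entropy of $\pi$ exceeds $H$ by at most $S\lambda^2$. When $S\lambda^2\le1$ and $n\le S^4$, keeping every thirteenth state gives a nearly independent sample, and Theorem 0 applies.

**Hiding the dependence.** We perturb an i.i.d. source by random edge weights on a set of stationary mass about $\alpha$. Two weight distributions with order $\ln S$ matching moments are indistinguishable when $\alpha^2\lesssim S^2/(n\ln S)$, while their entropy rates differ by order $\alpha^2$. The weights range up to order $\ln^2S$, and a spectral bound through their range loses logarithms. We place five extra atoms near zero, which makes the mass of the large atoms decay fast enough for a bounded fourth moment. This gives $\lambda(P)\lesssim\alpha/\sqrt S$.

### 4.3 Short rows

When most rows are visited once or never, the errors of different rows must cancel. We cut the trajectory into a Poisson number of nearly independent blocks, each a copy of the chain killed at a geometric time. Transition counts are still not Poisson, since a block can use one transition many times.

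The killed chain factors each transition probability into two terms. Waiting times within blocks give an unbiased estimate of the contribution of the first. The second is a ratio of the Poisson means of two counts: the blocks that use the transition, and the blocks that visit its source. Splitting blocks by what happens after their last use of the transition removes all dependence on repeated uses. What remains is a function of Poisson means that can be estimated with bias $O(1/\ln m)$ per transition.

## 5 Conclusion

The minimax error for the entropy rate is the sum of three terms: the bias for an independent source, a cost of dependence that saturates at $S^2/(n\ln S)$, and the error of one ergodic average. Reversibility does not change its order. Under a weak mixing condition, the logarithmic advantage over the number of parameters holds for sparse chains too.

Several questions remain. One is whether $2^k/k$ is optimal within binary sources of order $k$. Another is the exact joint dependence on sparsity and mixing, since we have not optimised the second term of Theorem 4. A last one is whether a single estimator attains Theorem 2 without knowing on which side of the jump the chain lies.

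## Appendix A. Estimating functions of Poisson means

**Roadmap.** Lemma A.1 estimates $1-e^{-t\mu}$ from a $\mathrm{Poi}(\mu)$ variable. Lemmas A.2 and A.3 integrate it over $t$.

Fix a real $K\ge1$. Let $Z$ be standard normal and $W_t=2(t-1)Z^2$. For integers $j\ge0$ define
$$f_t(j)=\begin{cases}(1-t)^j,&0<t\le1,\\[2pt]\dfrac{j!}{(2j)!}\,\mathbb E\big[(-W_t)^j\,\mathbf 1\{W_t\le K\}\big],&t>1,\end{cases}\qquad F_t(j)=f_t(0)-f_t(j).$$

**Lemma A.1 (Extrapolation).** *For $t>1$ we have $|f_t(j)|\le2^{-j}e^K$. For $t>0$ and $N\sim\mathrm{Poi}(\mu)$,*
$$\big|\mathbb EF_t(N)-(1-e^{-t\mu})\big|\le2e^{-K/(4t)}.$$

*Proof.* Since $(2j)!\ge2^j(j!)^2$, we have $|f_t(j)|\le K^j/(2^jj!)\le2^{-j}e^K$ for $t>1$.

For $t\le1$, $\mathbb Ef_t(N)=e^{-t\mu}$ exactly. For $t>1$, the cosine series gives
$$\mathbb Ef_t(N)=e^{-\mu}\,\mathbb E\big[\cos(\sqrt{\mu W_t})\,\mathbf 1\{W_t\le K\}\big].$$
The Gaussian characteristic function gives $\mathbb E\cos(\sqrt{\mu W_t})=e^{-\mu(t-1)}$. Hence
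$$|\mathbb Ef_t(N)-e^{-t\mu}|\le\Pr(W_t>K)\le e^{-K/(4t)},$$
using $\Pr(|Z|>z)\le e^{-z^2/2}$. Apply this at $\mu$ and at $0$. ∎

Define
$$\varphi(j)=j\ln j+\int_0^\infty\frac{1-e^{-jt}-F_t(j)}{t^2}\,dt.\tag{2}$$

**Lemma A.2 (Entropy function).** *We have $\varphi(0)=0$ and $|\varphi(j)-j\ln j|\le3e^K$. For $N\sim\mathrm{Poi}(\mu)$,*
$$|\mathbb E\varphi(N)-\mu\ln\mu|\le8/K.$$

*Proof.* The first claim holds because $F_t(0)=0$.

For $t\le1$ the numerator in (2) is $(1-t)^j-e^{-jt}$. It lies in $[-jt^2e^{-jt},0]$, because $1-t^2\le(1-t)e^t\le1$. So this range contributes at most $1$ in absolute value. The range $t>1$ contributes at most $1+2e^K$. Since $e^K>2$, the second claim follows.

For $\mu\ge0$,
$$\mu\ln\mu=\mu+\int_0^\infty\frac{e^{-\mu t}-1+\mu te^{-t}}{t^2}\,dt.$$
Indeed, both sides are continuous and vanish at $0$, and their derivatives agree by Frullani's integral. Taking $\mu=j$ gives
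$$\varphi(j)=j+\int_0^\infty\frac{jte^{-t}-F_t(j)}{t^2}\,dt.$$
This integrand is bounded in absolute value by $j+j^2$ for $t\le1$ and by $(j+2e^K)/t^2$ for $t>1$. By Fubini's theorem and Lemma A.1,
$$|\mathbb E\varphi(N)-\mu\ln\mu|\le\int_0^\infty2e^{-K/(4t)}\,\frac{dt}{t^2}=\frac8K.\qquad∎$$

For $0<a<b$ put
$$\Psi(a,b)=\int_0^\infty\frac a{a+s}\cdot\frac b{b+s}\,ds=\frac{ab\ln(b/a)}{b-a}.$$
Define
$$\rho_s(j)=\int_0^\infty se^{-st}F_t(j)\,dt,\qquad G(i,j)=\int_0^\infty\rho_s(i)\rho_s(j)\,ds.$$

**Lemma A.3 (Two means).** *We have $G(0,j)=0$ and*
$$|G(i+1,j)-G(i,j)|\lesssim e^{2K}\ln(j+1),\qquad|G(i,j+1)-G(i,j)|\lesssim e^{2K}\frac i{j+1}.$$
*If $A\sim\mathrm{Poi}(a)$ and $B\sim\mathrm{Poi}(b)$ are independent, then $|\mathbb EG(A,B)-\Psi(a,b)|\le32/K$.*

*Proof.* Splitting the integral at $t=1$ gives
$$|\rho_s(j+1)-\rho_s(j)|\le\int_0^1st\,e^{-(s+j)t}\,dt+2^{1-j}e^Ke^{-s}\lesssim e^K\frac{s+1}{(s+j+1)^2}.$$
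Since $\rho_s(0)=0$, summing gives $|\rho_s(j)|\lesssim e^Kj/(s+j+1)$. Up to a factor $Ce^{2K}$, the two increments of $G$ are therefore at most
$$\int_0^\infty\frac{j\,ds}{(s+1)(s+j+1)}=\ln(j+1)\quad\text{and}\quad\int_0^\infty\frac{i\,ds}{(s+j+1)^2}=\frac i{j+1}.$$
The same bounds justify Fubini's theorem below.

We have $\int_0^\infty se^{-st}(1-e^{-at})\,dt=a/(a+s)$. So Lemma A.1 gives
$$\Big|\mathbb E\rho_s(A)-\frac a{a+s}\Big|\le\eta(s):=2\int_0^\infty se^{-st}e^{-K/(4t)}\,dt,$$
and likewise for $B$. Here $\eta\le2$ and $\int_0^\infty\eta(s)\,ds=8/K$. By independence, the bias of $G(A,B)$ is at most $\int(2\eta+\eta^2)\le32/K$. ∎

## Appendix B. Arbitrary chains: proof of Theorem 1

**Theorem 1 (restated).** *For every chain on $S\ge2$ states, the estimator (1) satisfies $\|\hat H-\bar H_n\|_2\lesssim S^2/(n\ln S)+\ln S/\sqrt n$.*

**Roadmap.** Lemma B.1 bounds the remainder of one row at all sample sizes at once. The rest of the error is a martingale.

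We use the standard stack construction (Billingsley, 1961). Each state $x$ has an infinite i.i.d. sequence with law $P(x,\cdot)$, and the $i$-th departure from $x$ goes to the $i$-th entry. Let $N_{xy}(N)$ count the occurrences of $y$ among the first $N$ entries. Put $Q_x(0)=0$ and
$$Q_x(N)=\sum_{y:P(x,y)>0}\Big[\varphi(N_{xy}(N))-N_{xy}(N)\ln\big(NP(x,y)\big)\Big].$$

**Lemma B.1 (Row remainder).** *For every $x$,*
$$\Big\|\max_{N\le n}|Q_x(N)|\Big\|_2\le\frac{8S}K+Ce^K\sqrt S\,\ln(en).$$

*Proof.* Fix $N\ge1$. For $y$ with $\mu_y:=NP(x,y)>0$, take independent $N'_y\sim\mathrm{Poi}(\mu_y)$ and put
$$D_y=\varphi(N'_y)-N'_y\ln\mu_y-N'_y+\mu_y,\qquad d_y=N'_y\ln(N'_y/\mu_y)-N'_y+\mu_y.$$
Lemma A.2 gives $|\mathbb ED_y|\le8/K$ and $|D_y-d_y|\le3e^K$.

We have $d_y\ge0$, and the two Poisson Chernoff bounds give $\Pr(d_y>u)\le2e^{-u}$. Hence $\mathbb Ed_y\le2$ and $\mathbb Ee^{d_y/2}\le3$. The centred variable $\xi_y=(D_y-\mathbb ED_y)/(8e^K)$ therefore satisfies $|\xi_y|\le1+d_y/2$ and $\mathbb Ee^{|\xi_y|}\le3e$.

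For $|\theta|\le1$, the exponential series gives $\mathbb Ee^{\theta\xi_y}\le1+3e\theta^2$. Taking $\theta=\pm S^{-1/2}$ and using independence,
$$\mathbb E\exp\Big(S^{-1/2}\Big|\sum_y\xi_y\Big|\Big)\le2e^{3e}.$$

The event $\sum_yN'_y=N$ has probability at least $1/(e\sqrt N)$. Given this event, $\sum_yD_y$ has the law of $Q_x(N)$. Thus
$$\mathbb E\exp\Big(\frac{(|Q_x(N)|-8S/K)_+}{8e^K\sqrt S}\Big)\le C\sqrt N.$$
Let $Y$ be the maximum of the exponent over $1\le N\le n$. Then $\Pr(Y>u)\le Cn^{3/2}e^{-u}$, so $\|Y\|_2\lesssim\ln(en)$. ∎

**Proof of Theorem 1.** By the definition of $Q_x$,
$$n(\hat H-\bar H_n)=\sum_{t<n}\big[-\ln P(X_t,X_{t+1})-h(X_t)\big]-\sum_xQ_x(N_x).$$
The first sum is a martingale. Given the past, $-\ln P(X_t,X_{t+1})$ exceeds $\ln S+u$ with probability at most $e^{-u}$. So each increment has $L^2$ norm at most $\ln S+\sqrt2$.

Apply Lemma B.1 and the triangle inequality to the second sum. Since $e^K=eS^{1/8}$,
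$$\|\hat H-\bar H_n\|_2\lesssim\frac{\ln S}{\sqrt n}+\frac{S^2}{n\ln S}+\frac{S^{13/8}\ln(en)}n.$$
If $n\le S^4$, the last term is $O(S^2/(n\ln S))$. If $n>S^4$, then $S^{13/8}<n^{13/32}$ and it is $O(n^{-1/2})$. ∎

## Appendix C. Every relaxation time: proofs of Theorem 2 and Corollary 3

**Theorem 2 (restated).** *For $S\ge3$, $\min\{1,R_{\rm rev}\}\asymp\min\{1,R\}\asymp\min\{1,\psi\}$.*

**Roadmap.** Proposition C.1 is the upper bound. Proposition C.2 shows that the last term of $\psi$ is necessary. Lemma C.3 constructs the priors with which Proposition C.4 obtains the middle term.

### C.1 The upper bound

**Proposition C.1.** $\min\{1,R(n,S,\lambda)\}\lesssim\psi$.

*Proof.* We may assume that $\psi$ is below a small absolute constant.

Since $|\mathrm{Cov}(h(X_0),h(X_j))|\le\lambda^j\ln^2S$, we have $\|\bar H_n-H\|_2^2\le2\ln^2S/((1-\lambda)n)$. With Theorem 1 this gives
$$R\lesssim\frac{S^2}{n\ln S}+\frac{\ln S}{\sqrt{(1-\lambda)n}}.$$
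This is $O(\psi)$ if $S\lambda^2\ge S^2/(n\ln S)$ or if $n>S^4$. It remains to treat the case $S\lambda^2\le\psi\le1$ and $n\le S^4$.

Let $\Pi$ be the projection onto the constants in $L^2(\pi)$. Mutual information is at most the $\chi^2$-divergence from the product of the marginals, so
$$I(X_0;X_j)\le\|P^j-\Pi\|_{\rm HS}^2\le S\lambda^{2j}.$$
With $j=1$, the entropy of $\pi$ differs from $H$ by at most $S\lambda^2$.

The sample $X_0,X_{13},X_{26},\dots$ has size at least $n/13$. By the Markov property, its relative entropy from the corresponding power of $\pi$ is at most $nS\lambda^{26}\le S^{-8}$. By Pinsker's inequality, the total variation distance is at most $S^{-4}\le1/n$.

Apply the estimator of Theorem 0 to this sample, clipped to $[0,\ln S]$. The dependence raises its mean squared error by at most $(\ln^2S)/n$. Therefore
$$R\lesssim\frac S{n\ln S}+\frac{\ln S}{\sqrt n}+S\lambda^2\lesssim\psi.\qquad∎$$

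### C.2 Slow chains

**Proposition C.2.** $R_{\rm rev}(n,S,\lambda)\gtrsim\ln S/\sqrt{1+(1-\lambda)n}$.

*Proof.* Put $\gamma=1-\lambda$. A bit starts from $\mathrm{Bernoulli}(q)$ and, in each step, is redrawn from this law with probability $\gamma$. The state is $0$ when the bit is $0$. Otherwise it is a fresh uniform element of $\{1,\dots,S-1\}$.

The transition operator is $\lambda E+\gamma\Pi$, where $E$ is conditional expectation given the bit. So the chain is reversible and $\lambda(P)=\lambda$. With $h_2$ the binary entropy, its entropy rate is
$$q\ln(S-1)+(1-q)h_2(\gamma q)+qh_2(\gamma(1-q)).$$

Take $q=\frac12\pm\beta$ with $\beta=1/(8\sqrt{1+\gamma n})$. The sum of the last two terms is the same for both signs, so the rates differ by $2\beta\ln(S-1)\ge\beta\ln S$.

Revealing the redraw times and the drawn bits can only increase the relative entropy between the two path laws. It is therefore at most $(1+\gamma n)\cdot32\beta^2=1/2$, and the total variation distance is at most $1/2$. Le Cam's two-point bound gives the claim. ∎

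### C.3 Priors with bounded fourth moment

**Lemma C.3.** *For every integer $K\ge3$ there are laws $\nu_0,\nu_1$ on $[0,K^2]$ with mean $1$, fourth moments at most $C$ and equal moments of orders $1,\dots,K$, such that*
$$\big|\mathbb E_{\nu_0}[U\ln U]-\mathbb E_{\nu_1}[U\ln U]\big|\ge c.$$

*Proof.* Let $I=\{2,3,5,6,7\}$ and
$$p(z)=z\prod_{j=1}^K\Big(1-\frac z{j^2}\Big),\qquad\omega(z)=p(z)\prod_{i\in I}\Big(1-\frac zi\Big).$$
The polynomial $\omega$ has $K+6$ simple roots, all in $[0,K^2]$. Let the signed measure $\sigma$ put mass $1/\omega'(z)$ at each root $z$. Partial fractions give
$$\int\frac{\sigma(dz)}{w-z}=\frac1{\omega(w)}.\tag{3}$$
Expanding at $w=\infty$ shows that $\int z^l\,d\sigma=0$ for $0\le l\le K+4$.

*Size of the atoms.* We have $\sigma(\{0\})=1$. For $1\le j\le K$,
$$|p'(j^2)|=\prod_{l\le K,\,l\ne j}\frac{|l-j|(l+j)}{l^2}=\frac{(K-j)!\,(K+j)!}{2(K!)^2}\ge\frac12.$$
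As $I$ contains no square, $\prod_{i\in I}|1-j^2/i|\ge cj^{10}$. Hence $|\sigma(\{j^2\})|\le Cj^{-10}$. For $i\in I$,
$$|p(i)|\ge i\,|1-i|\,|1-i/4|\prod_{j\ge3}(1-7/j^2)\ge c,$$
so $|\sigma(\{i\})|\le C$. It follows that $\int(1+z^4)\,d|\sigma|\le C$, uniformly in $K$.

*The gap.* For $z\ge0$,
$$z\ln z=\int_0^\infty\Big(\frac z{1+s}-1+\frac s{z+s}\Big)ds.$$
Integrate against $\sigma$ and use (3) at $w=-s$. Since $\pi^2/6+\sum_{i\in I}1/i<3$,
$$\int z\ln z\,d\sigma=\int_0^\infty\frac{ds}{\prod_{j\le K}(1+s/j^2)\prod_{i\in I}(1+s/i)}\ge\int_0^\infty e^{-3s}\,ds=\frac13.$$

*Normalisation.* The positive and negative parts of $\sigma$ have the same mass, which lies in $[1,C]$. Normalise them to probability laws. Their common mean $u$ lies in $[1,C]$, because the negative part is supported in $[1,\infty)$. Let $\nu_0,\nu_1$ be their images under $z\mapsto z/u$. Because the means agree, this rescaling divides the gap by $u$. ∎

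### C.4 Weakly dependent chains

**Proposition C.4.** *There is an absolute constant $S_0$ with the following property. Suppose that $S\ge S_0$ and*
$$\zeta:=\min\Big\{1,\ S\lambda^2,\ \frac{S^2}{n\ln S}\Big\}\ge S^{-2}.$$
*Then every estimator has worst-case error at least $c\zeta$ over stationary reversible chains on $S$ states with $\lambda(P)\le\lambda$ and mixing time $1$.*

*Proof.* Put
$$d=S-1,\quad K=\lceil3\log_2d\rceil,\quad\alpha=\sqrt{c_1\zeta},\quad a=\frac\alpha d,\quad T=\frac1{24Ka^2}.$$
Choose the absolute constant $c_1$ so small that $\alpha\le1/100$, $n\le T/4$ and $C_1\alpha/\sqrt d\le\lambda$, where $C_1$ is the constant of Step 1. The three terms of $\zeta$ permit these three requirements. The constant $S_0$ is chosen last.

*Step 1: the chains.* Under hypothesis $i\in\{0,1\}$, let $U$ be a symmetric $d\times d$ matrix whose entries on and above the diagonal are i.i.d. with law $\nu_i$. On $\{0,\dots,d\}$ define the symmetric weights
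$$w_{00}=1,\qquad w_{0x}=a,\qquad w_{xy}=a^2U_{xy}\qquad(x,y\ge1).$$
Let $\bar U_x$ be the mean of row $x$ of $U$, and let $\bar U$ be the mean of all entries. The row sums are $w_0=1+\alpha$ and $w_x=a(1+\alpha\bar U_x)$, and their total is $w_*=1+2\alpha+\alpha^2\bar U$. The chain $P(x,y)=w_{xy}/w_x$ is reversible with $\pi(x)=w_x/w_*$.

Let $J$ be the all-ones matrix and $\Xi=d^{-2}\sum_{x,y}U_{xy}\ln U_{xy}$. Let $\mathcal G$ be the event
$$\|U-J\|\le C_1\sqrt d,\qquad\max_x\bar U_x\le2,\qquad|\Xi-\mathbb E\Xi|\le d^{-1/2}.$$
Latała (2005) proved that a matrix $Y$ with independent centred entries satisfies
$$\mathbb E\|Y\|\lesssim\max_x\Big(\sum_y\mathbb EY_{xy}^2\Big)^{1/2}+\max_y\Big(\sum_x\mathbb EY_{xy}^2\Big)^{1/2}+\Big(\sum_{x,y}\mathbb EY_{xy}^4\Big)^{1/4}.$$
Applying this to the upper and the strictly lower triangle of $U-J$ gives $\mathbb E\|U-J\|\lesssim\sqrt d$. The fourth-moment bound also gives $\Pr(\bar U_x>2)\lesssim d^{-2}$ and $\mathrm{Var}\,\Xi\lesssim d^{-2}$. Hence $\Pr(\mathcal G)\ge0.9$ for large enough $C_1$ and $S_0$.

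*Step 2: membership in the class.* Let $W=(w_{xy})$, $D=\mathrm{diag}(w_x)$ and $v=(1,a,\dots,a)^\top$. Then $\lambda(P)$ is the second singular value of $D^{-1/2}WD^{-1/2}$. It is at most the distance of this matrix from the rank-one matrix $D^{-1/2}vv^\top D^{-1/2}$.

The matrix $W-vv^\top$ is $a^2(U-J)$ bordered by zeros, and $w_x\ge a$. So on $\mathcal G$,
$$\lambda(P)\le a\|U-J\|\le C_1\alpha/\sqrt d\le\lambda.$$
Also $P(x,0)\ge1/(1+2\alpha)\ge3/4$ for every $x$, so the mixing time is $1$.

*Step 3: the entropy rates.* Write $\chi(z)=(1+z)\ln(1+z)$. Expanding $w_*H=\sum_xw_x\ln w_x-\sum_{x,y}w_{xy}\ln w_{xy}$ gives
$$w_*H=\chi(\alpha)-\alpha(1+\alpha\bar U)\ln a+\frac\alpha d\sum_{x\ge1}\chi(\alpha\bar U_x)-\alpha^2\Xi.$$
On $\mathcal G$,
$$|\bar U-1|\le\frac1d\sum_x|\bar U_x-1|\le\frac{\|U-J\|}d\lesssim d^{-1/2}.$$
Moreover $H\le\ln S$, and $|\ln a|\lesssim\ln S$ because $\zeta\ge S^{-2}$.

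Replace $\bar U$ and $\bar U_x$ by $1$, and $\Xi$ by its mean, on both sides of the expansion. This shows that $|H-\eta_i|\lesssim\alpha^2\ln S/\sqrt d$ on $\mathcal G$, where
$$\eta_i=\ln(1+\alpha)-\frac{\alpha\ln a}{1+\alpha}-\frac{\alpha^2}{(1+\alpha)^2}\,\mathbb E_{\nu_i}[U\ln U].$$
By Lemma C.3, $\Delta:=|\eta_0-\eta_1|\ge c\alpha^2$. For large $S_0$ we therefore have $|H-\eta_i|\le\Delta/4$ on $\mathcal G$.

*Step 4: simulation from Poisson counts.* Use the stacks of Appendix B. For each $x\ge1$, reveal an initial segment of its stack with independent length $\mathrm{Poi}(Tw_x)$. Given $U$, the counts $N'_{xy}$ in these segments are independent $\mathrm{Poi}(Tw_{xy})$ variables. Given the counts, each segment is in uniformly random order. Row $0$ of $P$ does not depend on $U$.

From the counts alone we can therefore run the chain started at $0$, until it has made $n$ steps or needs an entry beyond a segment. Until then, the visits to a state $x\ge1$ are bounded by the sum of two terms:

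- the occurrences of $x$ in the first $n$ entries of stack $0$, a binomial variable with mean at most $Ta/4$;
- the sum $\sum_{y\ge1}N'_{yx}$, a Poisson variable with mean $Ta\alpha\bar U_x$, which is at most $Ta/50$ on $\mathcal G$.

The segment of $x$ has Poisson length with mean at least $Ta$, and $Ta\ge d/K$. For $U\in\mathcal G$, Chernoff bounds show that with probability at least $1-3de^{-cd/K}\ge0.99$, for every $x$ both terms are at most $Ta/3$ and the length exceeds $2Ta/3$. The run then completes.

Finally, $\pi(0)\ge1-2\alpha\ge0.98$ on $\mathcal G$. So for $U\in\mathcal G$ the simulated path is within total variation distance $0.03$ of a stationary path.

*Step 5: the counts hide the hypothesis.* Let $V,V'\in[0,\Lambda]$ have equal moments up to order $K$. Expanding $e^{-V}$ in the Poisson probabilities gives
$$\sum_{j\ge0}\frac{|\mathbb Ee^{-V}V^j-\mathbb Ee^{-V'}V'^j|}{j!}\le\sum_{l>K}\frac{(2\Lambda)^l}{l!}\le\sum_{l>K}\Big(\frac{2e\Lambda}l\Big)^l.$$
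For $\Lambda=K/12$ this is at most $2^{-K}$.

The counts that involve one entry $U_{xy}$ are obtained from a $\mathrm{Poi}(2Ta^2U_{xy})$ variable by fair splitting, or by fair thinning when $x=y$. Its mean is at most $2Ta^2K^2=K/12$. Different entries are independent, and the counts $N'_{x0}$ do not depend on $U$. So the laws of all the counts under the two hypotheses are within total variation distance $d^22^{-K}\le0.01$.

*Step 6: conclusion.* Let an estimator have worst-case error $r$ over the class. Apply it to the simulated path and output the index of the nearer $\eta_i$. By Steps 1–4 and Markov's inequality, this test errs with probability at most $0.13+16r^2/\Delta^2$ under each hypothesis. By Step 5, the two error probabilities sum to at least $0.99$. Hence $r\ge\Delta/7\ge c\zeta$. ∎

### C.5 Assembling the bounds

**Proof of Theorem 2.** We have $R_{\rm rev}\le R$, and Proposition C.1 gives the upper bound.

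Independent sources are reversible and have $\lambda(P)=0$. So Theorem 0 gives $R_{\rm rev}\gtrsim\min\{1,S/(n\ln S)\}$ and $R_{\rm rev}\gtrsim n^{-1/2}$. Proposition C.2 gives $R_{\rm rev}\gtrsim\min\{1,\ln S/\sqrt{(1-\lambda)n}\}$.

It remains to show that $R_{\rm rev}\gtrsim\zeta$. If $S<S_0$ or $\zeta\le n^{-1/2}$, then $\zeta\lesssim n^{-1/2}$ and we are done. Otherwise $S^2/n\ge\zeta>n^{-1/2}$. Then $n<S^4$ and $\zeta>S^{-2}$, so Proposition C.4 applies. ∎

**Proof of Corollary 3.** By Theorem 2 there are constants $c',C'$ such that, for small $\varepsilon$, error at most $\varepsilon$ requires $\psi\le C'\varepsilon$ and follows from $\psi\le c'\varepsilon$.

In (a), take $c\le c'/2$ small. Then the middle term of $\psi$ is at most $c'\varepsilon/2$, and $\lambda\le1/2$. In (b), take $C>C'$. Then $\psi\le C'\varepsilon$ forces $S^2/(n\ln S)\le C'\varepsilon$. Solving for $n$ gives both statements. ∎

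## Appendix D. Sparse chains: proofs of Theorem 4 and Corollary 5

**Theorem 4 (restated).** *With $m=n/(8\tau\lceil2\log_2n\rceil)\ge2$, there is an estimator with $\|\hat H_\tau-H\|_2\lesssim M/(n\ln m)+m^{-1/4}\ln n$ for all stationary chains with mixing time at most $\tau$ and at most $M$ transitions.*

**Roadmap.** We first define an estimator from independent blocks. Lemma D.1 bounds its bias and Lemma D.2 its variance. Section D.3 extracts the blocks from one trajectory.

### D.1 Killed blocks and the estimator

Put
$$g=\tau\lceil2\log_2n\rceil,\qquad\kappa=\frac1{g+1},\qquad K=1+\tfrac18\ln m,$$
so that $mg=n/8$. The functions $\varphi$ and $G$ use this value of $K$.

A *block* starts from $\pi$. At every state it ends with probability $\kappa$ and otherwise moves according to $P$. Its number $L$ of transitions is geometric with mean $g$. We take two independent samples, called *main* and *auxiliary*, each consisting of $\mathrm{Poi}(m)$ independent blocks.

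Fix a transition $e=(x,y)$ of positive probability. The state reached by a use of $e$ counts as coming after that use, also when $y=x$. An *attempt* at $e$ begins at the first visit of a block to $x$, and again at the first visit to $x$ after each use of $e$. It succeeds when $e$ is used, and it fails if the block ends first. Its *length* is its number of visits to $x$.

Every transition in a block completes one successful attempt. Give it the score $\sum_{1\le l<J}1/l$, where $J$ is the length of that attempt. Define the following statistics.

- $Y$ is the total score in the main sample.
- $A_e$ is the number of main blocks that use $e$.
- $U_e$ is the number of these that do not visit $x$ after their last use of $e$, and $V_e=A_e-U_e$.
- $B_x$ is the number of auxiliary blocks that visit $x$.

Put $T_e=0$ if $A_e=0$, and otherwise
$$T_e=U_e\frac{\varphi(B_x+1)}{B_x+1}-\frac{U_e}{A_e}\varphi(A_e)+\frac{V_e}{A_e}G(A_e,B_x).$$
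The block estimator, which involves only observed transitions, is
$$\tilde H=\ln(1-\kappa)+\frac1{mg}\Big(Y+\sum_eT_e\Big).$$

### D.2 Bias and variance

**Lemma D.1 (Bias).** $|\mathbb E\tilde H-H|\le384M/(nK)$.

*Proof.* The expected number of uses of $e$ in the main sample is $\mu_e=mg\,\pi(x)P(x,y)$.

*Factoring a transition probability.* Each visit to $x$ in an attempt has three possible outcomes. The block uses $e$, which has probability $(1-\kappa)P(x,y)$. Or it takes another transition and visits $x$ again, with a probability that we call $1-\theta_e$. Or it does neither.

By the strong Markov property, the length $J$ satisfies $\Pr(J>l)=(1-\theta_e)^l$ and is independent of success. The success probability is $q_e=(1-\kappa)P(x,y)/\theta_e$, which lies in $(0,1)$ because $\kappa>0$. Thus
$$-\ln P(x,y)=\ln(1-\kappa)+\ln(1/\theta_e)+\ln(1/q_e).$$

The mean score of a successful attempt is $\sum_{l\ge1}(1-\theta_e)^l/l=\ln(1/\theta_e)$. Attempts begin at stopping times, so $\mathbb EY=\sum_e\mu_e\ln(1/\theta_e)$. Therefore
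$$H=\ln(1-\kappa)+\frac1{mg}\Big(\mathbb EY+\sum_e\mu_e\ln(1/q_e)\Big).\tag{4}$$

*Splitting at the last use.* The variables $U_e,V_e,B_x$ are independent and Poisson. Call their means $u,v,b$, and put $a=u+v=\mathbb EA_e$. A block uses $e$ exactly when it visits $x$ and its first attempt succeeds, so $a=bq_e$.

Let $r$ be the probability that a block started at $y$ visits $x$. After any use of $e$, the block never visits $x$ again with probability $1-r$. It visits $x$ again but never uses $e$ again with probability $r(1-q_e)$. Each block that uses $e$ has exactly one last use, so
$$u=\mu_e(1-r),\qquad v=\mu_er(1-q_e).$$
It follows that $\mu_e=u+v/(1-q_e)$. Since $q_e=a/b$,
$$\mu_e\ln(1/q_e)=\frac ub\,(b\ln b)-\frac ua\,(a\ln a)+\frac va\,\Psi(a,b).$$

*Comparing with $T_e$.* Given $A_e$, the variable $U_e$ is binomial with success probability $u/a$. Since $\varphi(0)=0$, we also have $\mathbb E[\varphi(B_x+1)/(B_x+1)]=\mathbb E\varphi(B_x)/b$. With $G(0,\cdot)=0$, these facts give
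$$\mathbb ET_e=\frac ub\,\mathbb E\varphi(B_x)-\frac ua\,\mathbb E\varphi(A_e)+\frac va\,\mathbb EG(A_e,B_x).$$
All three coefficients lie in $[0,1]$. Lemmas A.2 and A.3 give $|\mathbb ET_e-\mu_e\ln(1/q_e)|\le48/K$. Sum over at most $M$ transitions, and use (4) and $mg=n/8$. ∎

**Lemma D.2 (Variance).** $\mathrm{Var}\,\tilde H\lesssim e^{4K}(\ln^2n)/m$.

*Proof.* For a Poisson process $\mathcal N$ with intensity measure $\Lambda$ and a square-integrable functional $F$, the Poincaré inequality states that
$$\mathrm{Var}\,F(\mathcal N)\le\int\mathbb E\big(F(\mathcal N+\delta_z)-F(\mathcal N)\big)^2\,\Lambda(dz)$$
(Last and Penrose, 2017, Theorem 18.7).

Let $\Delta_1$ and $\Delta_2$ be the changes in $Y+\sum_eT_e$ when one independent block is added to the main and to the auxiliary sample, respectively. Then
$$\mathrm{Var}\,\tilde H\le\frac{\|\Delta_1\|_2^2+\|\Delta_2\|_2^2}{mg^2}.$$
It suffices to bound both norms by $Ce^{2K}g\ln n$.

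*Adding a main block.* A block with $L$ transitions changes $Y$ by at most $L(1+\ln(1+L))$, and it affects at most $L$ of the $T_e$. For each of these, $A_e$ and one of $U_e,V_e$ increase by one.

Suppose that $\Phi(0)=0$ and that the increments of $\Phi$ up to $A_e+1$ are at most $D$ in absolute value. If $A_e\ge1$, the fractions $U_e/A_e$ and $V_e/A_e$ change by at most $1/(A_e+1)$, so their products with $\Phi(A_e)$ change by at most $2D$. The same bound holds if $A_e=0$.

Apply this to $\varphi$ and to $G(\cdot,B_x)$, using Lemmas A.2 and A.3. The first term of $T_e$ changes by at most $\ln(B_x+1)+3e^K$. So each $T_e$ changes by $O(e^{2K}\ln(N+2))$, where $N\sim\mathrm{Poi}(2m)$ is the total number of blocks. The variable $L$ is geometric with mean $g$ and independent of $N$, and $m,g\le n$. Hence $\|\Delta_1\|_2\lesssim e^{2K}g\ln n$.

*Adding an auxiliary block.* Let $\mathcal V$ be the set of states it visits. For $x\in\mathcal V$, the count $B_x$ increases by one. By Lemmas A.2 and A.3, each $T_{(x,y)}$ then changes by $O(e^{2K}A_{(x,y)}/(B_x+1))$. The sum $\sum_yA_{(x,y)}$ is at most the number $Z_x$ of visits to $x$ in the main sample. Therefore
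$$|\Delta_2|\lesssim e^{2K}\sum_{x\in\mathcal V}\frac{Z_x}{B_x+1}.$$

Let $\gamma_x$ be the expected number of visits to $x$ by a block started at $x$, and let $b_x=\mathbb EB_x$. The variable $Z_x$ is a sum of $\mathrm{Poi}(b_x)$ independent geometric variables with mean $\gamma_x$ and second moment at most $2\gamma_x^2$. So $\|Z_x\|_2\le\gamma_x(b_x+1)$.

Moreover, $Z_x$ is independent of $B_x$, and $\|1/(B_x+1)\|_2\le\min\{1,\sqrt2/b_x\}$. Thus $\|Z_x/(B_x+1)\|_2\le3\gamma_x$. Conditioning on $\mathcal V$ and using the triangle inequality,
$$\|\Delta_2\|_2\lesssim e^{2K}\|\Gamma\|_2,\qquad\text{where }\Gamma=\sum_{x\in\mathcal V}\gamma_x.$$

From any starting state, $\mathbb E\Gamma$ equals the expected total number of visits, which is $g+1$. Order each pair of states in $\Gamma^2$ by their first visits, and apply the strong Markov property at the earlier one. This gives $\mathbb E\Gamma^2\le2(g+1)^2$, so $\|\Delta_2\|_2\lesssim e^{2K}g$. ∎

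### D.3 From one trajectory to blocks

**Proof of Theorem 4.** Draw the two Poisson numbers of blocks and their geometric lengths, independently of the data. Place the blocks one after another along the trajectory, leaving $g$ steps between the end of one and the start of the next. If they do not fit, let $\hat H_\tau=0$. Otherwise let $\hat H_\tau$ be $\tilde H$ clipped to $[0,2\ln n]$.

The total length of the blocks and gaps has mean at most $4mg=n/2$ and variance $O(mg^2)$. So the blocks fail to fit with probability $O(1/m)$.

After $j\tau$ steps, the law of the chain from any state is within total variation distance $2^{-j}$ of $\pi$ (Levin and Peres, 2017, Section 4.5). Given the earlier blocks, each block thus starts within distance $n^{-2}$ of $\pi$. Hence the extracted blocks can be coupled with the independent blocks of Section D.1 so that they fit and agree, except with probability $O(1/m)+2m/n^2=O(1/m)$.

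Suppose that $H\le2\ln n$. Then clipping does not increase the error, and the error never exceeds $2\ln n$. By Lemmas D.1 and D.2,
$$\|\hat H_\tau-H\|_2\lesssim\frac M{nK}+\frac{e^{2K}\ln n}{\sqrt m}+\frac{\ln n}{\sqrt m}\lesssim\frac M{n\ln m}+\frac{\ln n}{m^{1/4}}.$$

Suppose instead that $H>2\ln n$. Since $H\le\ln M$, we have $M>n^2$. The error is then at most $\ln M\le2M(\ln n)/n^2\lesssim M/(n\ln m)$. ∎

**Proof of Corollary 5.** For the upper bound, take $\tau=\lfloor M^{1-\delta}\rfloor$ and $n=\lfloor CM/(\delta\varepsilon\ln M)\rfloor$. For large $M$ we have $m\ge M^{\delta/2}$. The first term of Theorem 4 contributes at most $\varepsilon/2$ for a suitable $C$, and the second tends to zero as $M\to\infty$.

For the lower bound, apply Proposition C.4 with $S=\lfloor\sqrt M\rfloor$, $\lambda=1/2$ and $n\le cM/(\varepsilon\ln M)$. Its chains have at most $M$ transitions and mixing time $1$. For small $c$ and large $M$, the proposition applies and the error exceeds $\varepsilon$. ∎
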